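# Sparse Subspace Clustering Can Shatter a Rigid Body

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the affine version of sparse subspace clustering (SSC) can break a single noise-free rigid motion into arbitrarily many pieces. For every $d\ge3$ and $K\ge2$, we construct points in general position in $\mathbb R^d$ whose affine $\ell_1$ representations are unique and whose similarity graph has exactly $K$ components, each with at most $8d$ points. The coordinates are integers of size polynomial in $K$ for fixed $d$. The number of components is optimal up to a factor of 8. The dimension is also optimal, because for $d\le2$ some choice of optimal representations always gives a connected graph. We apply the construction to motion segmentation. For any $n\ge2$ independent motions of full dimension, there are bodies on which arbitrarily small adversarial noise makes equality-constrained SSC find exactly $n$ groups and misclassify a fraction $1-1/n$ of the points, the largest error possible.

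## 1. Introduction

Motion segmentation is the application with which Elhamifar and Vidal introduced SSC [3]. An affine camera sends the features of each rigid body to trajectories in an affine subspace of dimension at most three. SSC writes each trajectory as an affine combination of the others with minimum $\ell_1$ norm, joins it to the trajectories that it uses, and partitions the resulting graph.

Theorem 2 of [3] rules out edges between independent affine subspaces. To recover the segmentation, one also needs the points of each subspace to be connected to one another. This is asserted in [3] for linear subspaces, and the same procedure is then applied to affine ones. We determine the dimensions in which the affine theorem can be strengthened to include connectivity.

**Prior work on connectivity.** The closest result is due to Nasihatkon and Hartley [6]. For unit vectors in general position in a linear subspace, they prove connectivity in dimensions two and three. In dimension four they give a counterexample that splits into two groups near orthogonal great circles. Their example does not settle the affine case. A rigid body does span four dimensions in homogeneous coordinates, but its points must all lie on a hyperplane that misses the origin. Rescaling points onto such a hyperplane changes the $\ell_1$ problem.

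For the affine program, Li, You and Vidal [5] observe that a point interior to the convex hull of its group has a dense optimal representation, which connects the group. This leaves open the case where every point is extreme, as happens for features on a strictly convex surface.

Other analyses concern the absence of wrong edges [4, 7, 9] or the weakness of edges between clumps of data [1]. Wang, Wang and Singh [8], following a remark in [4], repair over-segmentation by returning to the data and merging components with the same span. They also give an example in which SSC fails under noise large enough to destroy general position. We know of no earlier three-dimensional affine example in general position that is disconnected for every choice of optimal solutions.

**Paper contributions.** We prove that connectivity fails first at the dimension of a rigid motion, and that it fails there almost as badly as possible.

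– In every affine dimension $d\ge3$, the graph of $N$ points in general position can have at least $N/(8d)$ components, for arbitrarily large $N$ (Theorem 1). No such graph has more than $N/(d+2)$. Our solutions are unique and survive perturbations of the shape of inverse polynomial size.

– The same holds for linear SSC on unit vectors in $\mathbb R^{d+1}$ (Corollary 1). In dimension four, this raises the two groups of [6] to linearly many.

– For $n$ independent rigid motions and suitable bodies, no rule that sees only the coefficient matrix does appreciably better than guessing, even without noise (Theorem 2).

– With arbitrarily small adversarial noise, the graph can have the correct number of components while each component contains equally many points of every body. This holds for the equality-constrained program, and for the penalized program of [3] with a large penalty (Theorem 3).

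## 2. Sparse representation in an affine subspace

In this section, we recall the dual of the affine program and settle dimensions one and two.

### 2.1. Representations and certificates

Let $X\subset\mathbb R^d$ be a finite set of at least $d+2$ points. It is in *general position* if any $d+1$ of its points are affinely independent. It is in *convex position* if no point lies in the convex hull of the others. For each $x\in X$, affine SSC [3, Eq. (14)] solves

$$\min\|c\|_1\quad\text{subject to}\quad x=\sum_{y\in X\setminus\{x\}}c_y\,y,\qquad \sum_y c_y=1. \tag{1}$$

The solutions form the columns of a matrix $C$. The similarity graph has weights $|C|+|C|^\top$, so it joins $x$ to every $y$ with $c_y\ne0$. Injective affine maps do not change (1). We may therefore identify any $d$-dimensional affine subspace with $\mathbb R^d$.

The dual linear program is

$$\max\ \varphi(x)\quad\text{over affine }\varphi\text{ with }|\varphi|\le1\text{ on }X\setminus\{x\}. \tag{2}$$

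A feasible pair $c,\varphi$ is optimal if and only if $\varphi(y)=\operatorname{sign}c_y$ whenever $c_y\ne0$. The optimal value is at least 1, with equality exactly when $x$ is in the convex hull of the other points. We measure an affine function by the Euclidean norm of its $d+1$ coefficients.

In general position, every feasible $c$ has at least $d+1$ nonzero entries. Hence every component has at least $d+2$ points.

We call $x$ *nondegenerate* if there is an optimal pair $c,\varphi$ such that $c$ has exactly $d+1$ nonzero entries, at affinely independent points, and $|\varphi|<1$ on the rest of $X\setminus\{x\}$. We call $\varphi$ its *certificate*. Every solution of (1) is then supported on those $d+1$ points, so $c$ is unique.

### 2.2. Lines and planes

**Proposition 1** *Let $d\le2$ and let $X$ be in general position. Some choice of solutions of (1) gives a connected graph. If $X$ is in convex position, every choice does.*

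**Proof.** Suppose that some $x$ is in the convex hull of the others. General position places it in the interior, so it is a convex combination of all other points with positive weights. This solution is optimal and connects the graph, as observed in [5].

Otherwise $d=2$ and $X$ is the vertex set of a convex polygon. Let $c,\varphi$ be optimal for $x$. If $c$ had only one positive entry $c_y$, then (1) would express $y$ as a convex combination of other points. So there are two positive entries, at $y_1$ and $y_2$. The line $\varphi=1$ passes through both, and $x$ is the only vertex with $\varphi>1$. Thus $y_1$ and $y_2$ are the neighbors of $x$ on the polygon, and the graph contains the boundary cycle. ∎

## 3. Disconnected graphs in dimension three and higher

In this section, we fix $d\ge3$. Constants in $O(\cdot)$ depend only on $d$.

By duality, a group of points ignores any other point that lies strictly inside all the slabs $|\varphi|\le1$ given by the group's own dual solutions. We need many groups, each inside the slabs of all the others. We first arrange this for prescribed slabs. We then replace each group by points whose dual solutions approximate those slabs.

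### 3.1. Interlocking scaffolds

A *scaffold* consists of four points $a,b,a',b'$ and four affine functions $f,g,f',g'$ with the following values, where each $*$ is a number in $(-1,1)$.

| | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|
| $f$ | $1$ | $-1$ | $*$ | $*$ |
| $g$ | $1$ | $1$ | $-1$ | $*$ |
| $f'$ | $*$ | $*$ | $1$ | $-1$ |
| $g'$ | $-1$ | $*$ | $1$ | $1$ |

Thus each of the segments $ab$ and $a'b'$ crosses one slab and lies on a wall of another. The scaffold has *margin* $\theta$ if every $*$ has absolute value at most $1-\theta$ and all its points and functions have norm at most 2.

The next lemma places arbitrarily many scaffolds along two opposite edges of a tetrahedron. Their slabs are indexed by a finite Cantor set, which keeps the margin polynomial in the number of scaffolds.

**Lemma 1** *Let $h\ge1$, $\kappa=100^{-h-2}$ and $\eta=\kappa^8/4$. There are $2^h$ scaffolds of margin $\eta$ such that every function of each scaffold has absolute value at most $1-\eta$ at every point of every other scaffold.*

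**Proof.** We work in $\mathbb R^3$. For $d>3$, pad the points and gradients with zeros.

*Step 1: directions.* Let $\sigma(x_1,x_2,x_3)=(x_2,x_1,-x_3)$, a symmetric orthogonal map. For $s,t\in[0.48,0.52]$ and $\rho\in[0,1]$, put

$$u(s)=(1,\ 1-4\kappa+\kappa s^2,\ -2\kappa s),\qquad v(s)=(0,-s,1),\qquad w(s)=(s,0,1)=-\sigma v(s),$$

$$p(t,\rho)=\big(1-4\kappa+\kappa(\rho-t^2),\ -1,\ -t\big).$$

Expanding gives

$$p\cdot u=\kappa\big(\rho-(s-t)^2\big),\qquad p\cdot v=s-t,\qquad |p\cdot w-(s-t)|\le3\kappa. \tag{3}$$

Let $\lambda=1/100$. For $\omega\in\{\pm1\}^h$ define

$$t_i(\omega)=\tfrac12+\sum_{j\le i}\omega_j\lambda^j,\qquad p_i^\pm(\omega)=p\big(t_{i-1}(\omega)\pm\tfrac12\lambda^i,\ \lambda^{2i}\big),$$

$$A_\omega=\sum_{i=1}^h\omega_i\lambda^ip_i^+(\omega),\qquad B_\omega=\sum_{i=1}^h\omega_i\lambda^ip_i^-(\omega).$$

Since $\|p\|<1.6$, both sums have norm less than $1/50$.

*Step 2: separation.* Fix $\omega$ and evaluate $u,v,w$ at $s=t_h(\omega)$. We claim that for every $\nu\ne\omega$,

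$$\begin{aligned}(A_\omega-A_\nu)\cdot z&\ge\kappa^4&&\text{for }z\in\{u,v,w\},\\ (B_\omega-B_\nu)\cdot z&\ge\kappa^4&&\text{for }z\in\{-u,v\}.\end{aligned} \tag{4}$$

Let $i$ be the first index at which $\omega$ and $\nu$ differ. Divide $u$ by $\kappa\lambda^{2i}$, and divide $v$ and $w$ by $\lambda^i$. Write $y=(s-t)/\lambda^i$. By (3), the products of $p(t,\rho)$ with the three rescaled vectors are $\rho\lambda^{-2i}-y^2$, $y$, and a number within $0.001$ of $y$.

In each difference in (4), the terms of index less than $i$ cancel. The terms of index $i$ give $2\omega_i\lambda^ip_i^\pm(\omega)$, and there are four cases.

| vector | $\omega_i$ | $y$, to within $1/99$ | $1-y^2$ |
|---|---|---|---|
| $p_i^+$ | $+1$ | $1/2$ | $>0.7$ |
| $p_i^+$ | $-1$ | $-3/2$ | $<-1$ |
| $p_i^-$ | $+1$ | $3/2$ | $<-1$ |
| $p_i^-$ | $-1$ | $-1/2$ | $>0.7$ |

So index $i$ contributes at least $0.94\lambda^i$ to each of the five rescaled products.

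For a term of index $j>i$, from either $\omega$ or $\nu$, both $s$ and $t$ are within $\frac{100}{99}\lambda^i$ of $t_{i-1}(\omega)$. Hence $|y|<2.03$, and the term contributes at most $5\lambda^j$ in absolute value. These terms total at most $\frac{10}{99}\lambda^i$.

Each rescaled product is therefore at least $0.8\lambda^i$. Undoing the scaling gives at least $0.8\kappa\lambda^{3h}\ge\kappa^4$, which proves (4).

*Step 3: the scaffolds.* Let $\epsilon=\kappa^4$, $a=(1,0,1)$ and $b=(-1,0,1)$. Set

$$a_\omega=a+\epsilon A_\omega,\qquad b_\omega=b+\epsilon B_\omega,\qquad a'_\omega=\sigma a_\omega,\qquad b'_\omega=\sigma b_\omega.$$

Let $W$ be the set of all these points. Again fix $\omega$. At the four unperturbed corners, $u$ and $v$ take the following values.

| | $a$ | $b$ | $\sigma a$ | $\sigma b$ |
|---|---|---|---|---|
| $u$ | $1-2\kappa s$ | $-1-2\kappa s$ | $1-\kappa(4-s^2-2s)$ | $-1+\kappa(4-s^2+2s)$ |
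| $v$ | $1$ | $1$ | $-1-s$ | $-1+s$ |

Since $4-s^2-4s>1$, the functional $u$ is largest at $a$ and smallest at $b$, with gaps of at least $\kappa$. The displacements change these gaps by less than $\epsilon$. Together with (4), this shows that on $W$ the maximum of $u$ is at $a_\omega$ and the minimum is at $b_\omega$. All other values are at least $\epsilon^2$ from both extremes.

Choose $\tau$ so that $\tilde v=v+(\tau,0,0)$ is orthogonal to $a_\omega-b_\omega$. Since $v\cdot(a-b)=0$, we have $|\tau|\le\epsilon$. For $\nu\ne\omega$, (4) shows that each of

$$v\cdot(a_\omega-a_\nu),\qquad v\cdot(b_\omega-b_\nu),\qquad v\cdot(a'_\nu-a'_\omega)=\epsilon\,w\cdot(A_\omega-A_\nu)$$

is at least $\epsilon^2$. Replacing $v$ by $\tilde v$ changes each by at most $\epsilon^2/25$. With the second row of the table, it follows that on $W$ the maximum of $\tilde v$ is at $a_\omega$ and $b_\omega$, and the minimum is at $a'_\omega$. All other values are at least $\epsilon^2/2$ from both extremes.

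Both functionals have a range of length between $1.9$ and $2.6$ on $W$. Shift and rescale them to have minimum $-1$ and maximum $1$, and call the results $f_\omega$ and $g_\omega$. Their norms are less than 2, and their nonextreme values have absolute value at most $1-\epsilon^2/4=1-\eta$. Taking $f'_\omega=f_\omega\circ\sigma$ and $g'_\omega=g_\omega\circ\sigma$ completes the scaffolds. ∎

### 3.2. From scaffolds to data points

We now make the prescribed slabs arise from $\ell_1$ minimization. A *$\theta$-model* of a scaffold is a list $G$ of $8d$ points such that, for each $x\in G$:

1. $x$ is at distance less than $\theta$ from a point of the scaffold.
2. The other points of $G$ affinely span $\mathbb R^d$.
3. Every optimal $\varphi$ in (2), for the data set $G$, has $\varphi(x)>1$ and is at distance less than $\theta$ from one of $\pm f,\pm f',g,g'$.

**Lemma 2** *For every scaffold and every $\theta>0$, the $\theta$-models form a nonempty open subset of $\mathbb R^{8d^2}$.*

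**Proof.** We thicken each segment into a prism and then split each vertex into two points.

*Step 1: prisms.* Put $e=a-b$, so that $\nabla f\cdot e=2$ and $\nabla g\cdot e=0$. Choose a basis $u_1,\dots,u_{d-1}$ of $e^\perp$ consisting of vectors close to $\nabla g$. Together with $\nabla f$, they form a basis of $\mathbb R^d$. Let $r_0=0$, and define $r_1,\dots,r_{d-1}$ by

$$\nabla f\cdot r_j=0,\qquad u_j\cdot r_j=-1,\qquad u_i\cdot r_j=0\quad(i\ne j).$$

The first prism has vertices $a+\mu r_j$ and $b+\mu r_j$ for $0\le j\le d-1$. Build the second from the primed data in the same way. Let $V$ be the set of all $4d$ vertices, which affinely spans $\mathbb R^d$. Let $g_i$ be the affine function with gradient a positive multiple of $u_i$, maximum $1$ on $V$, and minimum $-1$ on $V$.

Choose first the $u_i$ close enough to $\nabla g$, and then $\mu>0$ small enough. The definition of a scaffold then gives the following facts, and likewise their primed versions.

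– Every point of $V$ is within $\theta/2$ of a scaffold point.

– The function $f$ equals $1$ at each $a+\mu r_j$, equals $-1$ at each $b+\mu r_j$, and lies in $(-1,1)$ on the second prism.

– The function $g_i$ is within $\theta/2$ of $g$, and equals $1$ at $a+\mu r_j$ and $b+\mu r_j$ for all $j\ne i$.

In particular, the ends of the prisms are simplicial faces of $\operatorname{conv}V$. So every point of $V$ is a vertex of $\operatorname{conv}V$.

*Step 2: a direction at each vertex.* For $v\in V$, let $F_v$ be the set of affine $\psi$ with $\psi(v)=1$ and $|\psi|\le1$ on $V$. For $\varphi\in F_v$, let $\Gamma(v,\varphi)$ be the convex cone generated by the vectors $\varphi(y)(y-v)$, where $y\in V$ and $|\varphi(y)|=1$. For any such $y$ and any $\psi\in F_v$,

$$(\nabla\psi-\nabla\varphi)\cdot\varphi(y)(y-v)=\varphi(y)\psi(y)-1\le0.$$

Hence, if $z$ is interior to $\Gamma(v,\varphi)$, then $\varphi$ is the unique maximizer of $\nabla\psi\cdot z$ over $\psi\in F_v$.

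Take $v=a+\mu r_j$. The cone $\Gamma(v,f)$ contains $r$ and $e-r$ for each $r=\mu(r_l-r_j)$ with $l\ne j$. These vectors span $\mathbb R^d$ and sum to $(d-1)e$. So $e$ is interior to this cone.

Next choose $i\in\{1,\dots,d-1\}$ with $i\ne j$, which is possible because $d\ge3$. The cone $\Gamma(v,g_i)$ contains $-e$ and the vectors $r_l-r_j$ for $l\ne i,j$. These form a basis of $u_i^\perp$. It also contains $v-q\notin u_i^\perp$, where $q\in V$ satisfies $g_i(q)=-1$. So this cone has nonempty interior, and it has interior points arbitrarily close to $-e$.

We can therefore choose $z_v$ near $e$ with

$$z_v\in\operatorname{int}\Gamma(v,f),\qquad -z_v\in\operatorname{int}\Gamma(v,g_i). \tag{5}$$

For $v=b+\mu r_j$, replace $f$ and $e$ by $-f$ and $-e$. Treat the second prism in the same way.

*Step 3: splitting.* Let $G_\delta$ consist of the points $v\pm\delta z_v$ for $v\in V$. Conditions 1 and 2 hold for small $\delta>0$.

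Consider $x=v+\delta z$, where $z=\pm z_v$. By (5), $\nabla\psi\cdot z$ has a unique maximizer $\varphi^*$ on $F_v$. It is nonconstant and lies within $\theta/2$ of one of the functions in condition 3.

Take any $\psi\in F_v$ with $|\psi|<1$ on $V\setminus\{v\}$. Such functions are dense in $F_v$, because $v$ is a vertex. The function $\psi+\delta\nabla\psi\cdot z$ equals 1 at $v-\delta z$, and it is feasible for (2) when $\delta$ is small. Any optimal $\varphi_\delta$ is at most 1 at $v-\delta z$. Therefore

$$1+2\delta\,\nabla\psi\cdot z\ \le\ \varphi_\delta(x)\ \le\ 1+2\delta\,\nabla\varphi_\delta\cdot z. \tag{6}$$

The set $G_\delta\setminus\{x\}$ has a point near every point of $V$, so the $\varphi_\delta$ stay bounded as $\delta\to0$. By (6), every limit point $\varphi$ belongs to $F_v$ and satisfies $\nabla\varphi\cdot z\ge\nabla\psi\cdot z$. Density and uniqueness give $\varphi=\varphi^*$.

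The constant function 1 lies in $F_v$, so uniqueness also gives $\nabla\varphi^*\cdot z>0$. Choosing $\psi$ close to $\varphi^*$ in (6) yields $\varphi_\delta(x)>1$. Thus $G_\delta$ is a $\theta$-model for small $\delta$.

*Step 4: openness.* Conditions 1 and 2 are open. Suppose that lists $G_k$ converge to a model $G$, and let $\varphi_k$ be optimal for a fixed position in $G_k$. By condition 2, the $\varphi_k$ are bounded, and every limit point is feasible for $G$. It is also optimal: if $\psi$ is feasible for $G$ and $0<t<1$, then $t\psi$ is feasible for $G_k$ for large $k$. The strict inequalities in condition 3 therefore hold for all large $k$. ∎

### 3.3. Polynomial precision

We use two standard facts [2, Props. 2.2.4 and 2.6.1]. A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A semialgebraic function on a half-line is bounded in absolute value by a power of its argument for all large arguments.

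**Lemma 3** *There is $\beta=\beta(d)$ such that, for $0<\theta\le1/2$, the $\theta$-models of any scaffold of margin $\theta$ contain an axis-parallel cube of side $\theta^\beta$.*

**Proof.** Let $R(\theta)$ be the supremum of those $r\in[0,1]$ for which every scaffold of margin $\theta$ has such a cube of side $r$.

The scaffolds of margin $\theta$ form a compact set. By Lemma 2, each has a cube of $\theta/2$-models with positive side. These are $\theta$-models of every sufficiently close scaffold. A finite cover gives $R(\theta)>0$.

The function $R$ is nondecreasing. For fixed $d$ it is defined by a first-order formula, so it is semialgebraic. The growth bound applied to $t\mapsto1/R(1/t)$ gives $R(\theta)>\theta^\beta$ near zero for some $\beta$. By monotonicity, increasing $\beta$ extends this to $(0,1/2]$. ∎

### 3.4. Linearly many components

**Theorem 1** *Let $d\ge3$ and $K\ge2$. There is a set $X\subset\mathbb Z^d$ in general and convex position, with coordinates of size $K^{O(1)}$, in which every point is nondegenerate. Its similarity graph has exactly $K$ components, all of the same size $m\le8d$.*

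**Proof.** Let $h$ be minimal with $2^h\ge8dK$. Take the scaffolds of Lemma 1 and put $\theta=\eta/10$, so that $1/\theta\le K^{O(1)}$. We choose one model $G_\omega$ from the cube that Lemma 3 provides for each scaffold.

Consider two families of polynomials in the coordinates of all $8d\cdot2^h$ points:

– the determinants with rows $(y^\top,1)$, for any $d+1$ points;

– the determinants with rows $(y^\top,1,s_y)$, for any $d+2$ points and signs $s_y=\pm1$ that are not all equal.

None is identically zero, and their product has degree $\Delta\le K^{O(1)}$. Let $Q=\lceil(\Delta+2)\theta^{-\beta}\rceil$. Every side of every cube contains more than $\Delta$ multiples of $1/Q$. A nonzero polynomial of degree $\Delta$ cannot vanish on all of such a grid. So we can choose the models with coordinates in $Q^{-1}\mathbb Z$ and with all these determinants nonzero. Their union $X_0$ is in general position.

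Let $x\in G_\omega$, and let $\varphi$ solve (2) for the data set $G_\omega$. Up to sign, $\varphi$ is within $\theta$ of a function of scaffold $\omega$. A point $y\in G_\nu$ with $\nu\ne\omega$ is within $\theta$ of a point of scaffold $\nu$, and $\|(y,1)\|<3$. Lemma 1 gives

$$|\varphi(y)|\le1-\eta+2\theta+3\theta<1.$$

So $\varphi$ is feasible for $X_0$, and hence optimal there. It follows that every solution of (1) for $x$ is supported in $G_\omega$. Since $\varphi(x)>1$, the set $X_0$ is in convex position.

The function $\varphi$ is nonconstant, so the determinant conditions allow at most $d+1$ points with $|\varphi|=1$. The support needs at least $d+1$ points. Thus $x$ is nondegenerate.

The graph of $X_0$ has at least $8dK$ components, each of size at most $8d$. Some $K$ of them have equal size. Delete the others, which leaves the remaining solutions and certificates valid, and multiply all coordinates by $Q$. ∎

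The example is stable, and stability transfers it to the linear program, which is (1) without the constraint $\sum_y c_y=1$.

**Corollary 1** *The graph in Theorem 1 keeps the same edges if each point is moved within $\mathbb R^d$ by at most $K^{-\beta'}$, for a constant $\beta'=\beta'(d)$. The same edges also arise from linear SSC, with unique solutions, on unit vectors in general position in $\mathbb R^{d+1}$.*

**Proof.** Program (1) is the linear program for the vectors $\hat x=(x,1)$. Let $B$ be the matrix whose columns are the vectors used by $\hat x$. The solution is $c=B^{-1}\hat x$, and the certificate has coefficients $B^{-\top}\operatorname{sign}c$.

All data are integers of size $K^{O(1)}$. By Cramer's rule, $\|B^{-1}\|\le K^{O(1)}$, and each nonzero $|c_y|$ and each positive slack $1-|\varphi(y)|$ is at least $1/|\det B|\ge K^{-O(1)}$. So the signs and strict inequalities survive any perturbation of the vectors $\hat x$ in $\mathbb R^{d+1}$ of sufficiently small inverse polynomial size.

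Now normalize the vectors $(x/L,1)$ to unit length. The invertible map $(y,t)\mapsto(Ly,t)$ preserves the linear program and sends them to $(1+\|x\|^2/L^2)^{-1/2}\hat x$. For large $L$, this is such a perturbation. ∎

## 4. Application to motion segmentation

Over $F$ frames, an affine camera sends a feature $x\in\mathbb R^3$ of body $j$ to a trajectory $T_jx\in\mathbb R^{2F}$, where $T_j$ is an affine map. Fix any $n\ge2$ motions for which the images of $T_1,\dots,T_n$ are three-dimensional and independent in homogeneous coordinates. This is the independence hypothesis of [3, Theorem 2].

Give every body the feature set $X$ of Theorem 1 with $d=3$, and call its components $X_1,\dots,X_K$. By independence, an injective linear map identifies the homogeneous trajectory $(T_jx,1)$ with the vector of $(\mathbb R^4)^n$ that has $\hat x$ in block $j$ and zeros elsewhere. We write $[j,x]$ for this data point.

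Extending a certificate by zero on the other blocks shows that the unique solution for $[j,x]$ is the solution for $x$, placed in body $j$. So $C$ consists of $n$ copies of each of $K$ diagonal blocks.

### 4.1. Noise-free trajectories

The Laplacian has $nK$ zero eigenvalues, so counting them overestimates the number of motions by the arbitrary factor $K$. Replacing spectral clustering by another method does not help, even when $n$ is known. As usual, we measure misclassification under the best matching of groups to bodies.

**Theorem 2** *For every rule that maps $C$ to a segmentation into $n$ groups, there is an ordering of the trajectories above on which its misclassification rate is at least*

$$1-\frac1n-\sqrt{\frac{\log n!}{2K}}.$$

**Proof.** Choose independent uniform permutations $\pi_1,\dots,\pi_K$ of the bodies. For $x\in X_k$, place $[\pi_k(j),x]$ in the column indexed by $(j,x)$. The matrix $C$ does not depend on these permutations, so neither does the output.

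For a fixed matching, the accuracy is an average of $K$ independent variables in $[0,1]$, each with mean $1/n$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/(4K)$. The expected maximum over the $n!$ matchings is therefore at most $1/n+\sqrt{\log(n!)/(2K)}$. Some ordering has accuracy no larger than this expectation. ∎

Each column of $C$ has exactly four nonzero entries. Keeping the four largest coefficients, as in the experiments of [3], therefore changes nothing here.

### 4.2. Trajectories with small noise

The excess of zero eigenvalues at least warns a user who knows $n$. The next theorem shows that arbitrarily little noise can remove this warning. It also covers the penalized program [3, Eq. (18)],

$$\min\ \|c\|_1+\gamma\|Yc-y\|_2\quad\text{subject to}\quad \mathbf 1^\top c=1, \tag{7}$$

where the columns of $Y$ are the trajectories other than $y$.

**Theorem 3** *Take $K=n$, so that each body has at most $24n$ features. There are arbitrarily small perturbations of $n(n-1)$ trajectories after which (1) has a unique solution at every point and the graph has exactly $n$ components, each containing a fraction $1/n$ of every body. The same solutions uniquely solve (7) for all $\gamma>\gamma_0$, where $\gamma_0$ depends only on the unperturbed data.*

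**Proof.** Choose $x_k\in X_k$ for each $k$. By convex position, its solution has a negative coefficient, at some $q_k\in X_k$. Shift and rescale its certificate to a function $\psi_k$ with $\psi_k(x_k)=1$ and $\psi_k(q_k)=-1$. Then $|\psi_k|\le1$ on $X$, with equality only at $x_k$ and at the points with negative coefficients. These are at most four points, so they are affinely independent.

For each $j\ge2$ and each $k$, add $\epsilon\,([1,x_k]-[1,q_k])$ to $[j,x_k]$, where $\epsilon>0$ is small. This moves the trajectory by $\epsilon(T_1x_k-T_1q_k)$. We keep the same names for the perturbed points.

A point of body 1 keeps its solution. Indeed, its certificate, extended by zero, has values $O(\epsilon)$ on the other bodies.

Now let $j\ge2$ and $x\in X_k$, with original solution $c$ and certificate $\varphi$. Put $\alpha=1$ if $x=x_k$, and $\alpha=-c_{x_k}$ otherwise. Since $c$ is supported in $X_k$,

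$$[j,x]=\sum_y c_y[j,y]+\epsilon\alpha\,\big([1,x_k]-[1,q_k]\big). \tag{8}$$

We define a linear functional block by block. On block 1 use $(\operatorname{sign}\alpha)\psi_k$, with $\operatorname{sign}0=0$. On block $j$, adjust $\varphi$ so that the total value at each of the four points $[j,y]$ in the support is $\operatorname{sign}c_y$. The four vectors $\hat y$ form a basis, so this adjustment exists and has size $O(\epsilon)$. Use zero on the remaining blocks.

For small $\epsilon$, this functional is dual feasible and agrees with the signs in (8). Apart from $[j,x]$ itself, it can have absolute value 1 only at the four support points in body $j$ and at the points of body 1 where $|\psi_k|=1$. These vectors are linearly independent, as one sees by looking first at block $j$ and then at block 1. Hence (8) is the unique solution.

All original edges remain. Every new edge joins two copies of the same $X_k$, and $[j,x_k]$ is joined to $[1,x_k]$. The components are therefore the $n$ sets $\{[j,x]:1\le j\le n,\ x\in X_k\}$.

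Finally, each dual functional above extends to an affine function $\Psi$ on $\mathbb R^{2F}$. These extensions can be chosen with $\|\nabla\Psi\|\le\gamma_0$ for all small $\epsilon$. Whenever $\mathbf 1^\top c=1$,

$$\Psi(y)\le\|c\|_1+\gamma_0\|Yc-y\|_2.$$

The left side is the optimal value of (1). For $\gamma>\gamma_0$, a minimizer of (7) must therefore have zero residual and solve (1). ∎

On this graph, the null space of the Laplacian is spanned by the indicators of the $n$ components. Counting zero eigenvalues gives the correct number of motions, and exact $k$-means on the null vectors returns the components. The misclassification rate is $1-1/n$. No segmentation into $n$ groups is worse, since a random matching already has expected accuracy $1/n$.

The weights of the new edges are of order $\epsilon$. Truncating each solution to four coefficients removes them and restores the disconnected pattern of §4.1.

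## 5. Conclusions

We have determined how far the affine guarantee of SSC extends to connectivity under general position alone. A connected graph is always available for lines and planes. From dimension three on, the unique optimal graph can have linearly many components, and the coefficients need not determine the motions. Any guarantee for rigid motions therefore needs a further assumption, such as the interior point of [5], or a further look at the data, such as the merging step of [8].

Our examples are worst-case configurations concentrated near the corners of a tetrahedron, and the exponent in their polynomial precision is not explicit. They do not predict failure on typical video. The smallest component size attainable for arbitrarily large $K$ in a rigid body lies between 5 and 24, and we leave its value open.
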